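\documentclass[12pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\Ch}{\mathop{\mathrm{Ch}}\nolimits}
\newcommand{\upperW}{\overline{w}}
\newcommand{\lowerW}{\underline{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Near-Feasible Stable Matchings with\\ Budget Constraints and Exact Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study matching with contracts when each hospital has both a budget for wages and a maximum quota on its number of doctors.
For additive utilities and no quotas, Kawase and Iwasaki~\cite{KI17} showed that a coalitionally stable matching exists after each budget is raised by less than the largest wage of that hospital, and that this bound is optimal.
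They left the case with quotas open.
We prove that the same optimal bound holds while every quota is kept \emph{exactly}.
This follows from a general existence theorem for markets whose constraints and utilities are built on a laminar family of sets.
If a hospital has several nested or disjoint quotas, our bound grows with the number of contract types, and we give markets that attain it.
The proof builds the rounding step into a fixed point argument.
We also show that substitutable and compatible choice functions cannot achieve the bound, and that finding the matching is PPAD-hard.
With additive utilities and a fixed total number of constraints, it can be found in polynomial time.
\end{abstract}

\noindent{\small\textbf{\textit{JEL Classification---}} C78, D47}

\section{Introduction}
This paper concerns one-to-many matching markets in which an employer is limited in two ways: its wage bill must fit a budget, and its staff must fit a maximum quota.
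Quotas alone are the subject of the classical theory~\cite{RS90,Manlove13}, but the two limits often appear together.
A graduate school has a stipend fund and a fixed number of desks, and a hospital has a payroll and a fixed number of accredited training positions.
Money can often be stretched a little, whereas a position that does not exist cannot be filled.
We therefore treat budgets as soft and quotas as hard.
Throughout, the two sides are called doctors and hospitals.

Under hard budgets, every matching may be blocked by a hospital and a group of doctors~\cite{MR86}.
Kawase and Iwasaki~\cite{KI17} restored stability by raising budgets.
For additive utilities, they find a matching that is stable for budgets $B'_h$ with
\begin{equation}\label{eq:goal}
  B_h\le B'_h<B_h+\upperW_h ,
\end{equation}
where $B_h$ is the given budget of hospital $h$ and $\upperW_h$ is its largest wage.
They also show that $\upperW_h$ cannot be replaced by a smaller multiple of it.
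Their mechanism is the generalized deferred acceptance (DA) mechanism~\cite{HM05} with a greedy choice function that is \emph{substitutable} and \emph{compatible}.
In their conclusion they note that this function fails once a maximum quota is added, and they ask whether another choice function can handle both constraints.

The closest later result is due to Nguyen, Nguyen, and Teytelboym~\cite{NNT21}.
For additive utilities and multidimensional knapsack constraints, they obtain a group-stable matching that satisfies all constraints approximately, with an error proportional to the sparsity of the constraint matrix.
In that framework a quota is one more constraint to be met approximately.
To our knowledge, no excess of order $\upperW_h$ was known to suffice when the quotas must be kept.

Our main result is that~\eqref{eq:goal} remains achievable when each hospital has an additive utility, a budget, and a maximum quota that may not be changed (Theorem~\ref{thm:quota}).
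The bound is optimal, since markets without quotas are a special case.
It survives if the utility also has a concave term in the number of doctors.
It also holds for each of any number of budgets, provided that they order the contracts in the same way.

These statements are cases of one theorem (Theorem~\ref{thm:main}).
Suppose that each cost function of a hospital is a nonnegative combination of indicators of sets from one laminar family, and that its utility is a sum of concave functions of the counts in those sets.
Then each cap has to be raised by less than the sum of the coefficients in its combination.
For a quota this sum is one, so the quota is not raised at all.
For a budget combined with nested or disjoint quotas, the excess is less than $\upperW_h$ times the number of contract types (Theorem~\ref{thm:types}).
Linear growth is necessary, and a refined form of this bound is attained exactly by a family of markets (Theorem~\ref{thm:lower}).

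The established route to near-feasibility is to find a fractional stable matching and then round it~\cite{AF03,NV18,NNT21}.
We use the rounding of Shmoys and Tardos~\cite{ST93}, in the form given by Budish et al.~\cite{BCKM13}.
It preserves quotas, but it can move a wage bill by almost $\upperW_h$ in either direction.
Both directions matter, because a hospital left with unspent money may block.
Performing the two steps separately thus leaves a range of length $2\upperW_h$.
Our new step is to drop the fractional wage bill from the budget condition.
We replace it with a set-valued \emph{nominal cost} $c$ such that every rounding costs between $c$ and $c+\upperW_h$, and we find a fixed point for this cost.
The general idea of adapting a continuous problem to a later rounding has a precedent in the virtual valuations of Bil\`o et al.~\cite{Bilo22} in fair division.

Our theorem extends the existence guarantee of~\cite{KI17}, but not its running time, and we make no claim of strategy-proofness.
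The change of method is forced.
With one budget and one quota, substitutable and compatible choice functions cannot keep the excess within any constant multiple of $\upperW_h$ (Theorem~\ref{thm:nochoice}).
In this sense the choice function asked for in~\cite{KI17} does not exist, although the desired matching does.
Finding that matching is PPAD-hard (Theorem~\ref{thm:ppad}).
For additive utilities and a fixed total number of constraints, we give a polynomial-time algorithm (Theorem~\ref{thm:alg}).

Several other lines of work are related.
Dean, Goemans, and Immorlica~\cite{DGI06} allow an overload of one job in a model with sizes and ordinal rankings.
Huang~\cite{Huang10} studies laminar quotas without budgets.
Kawase and Iwasaki~\cite{KI18,KI20} keep all constraints and relax stability instead.
Capacity changes for couples and other complementarities are studied in~\cite{NV18,Csaji25,CMV25,WXB26}.
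Cs\'aji~\cite{Csaji26} proves that near-feasible stable matchings with couples are PPAD-hard to find, and our reduction represents the wires of a circuit as his does.

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:impossibility} gives the negative results.
Section~\ref{sec:price} states a sufficient condition for stability.
Section~\ref{sec:existence} proves the existence theorem, derives its special cases, and presents the algorithm.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
A market has finite sets $D$ of doctors, $H$ of hospitals, and $X$ of contracts.
A contract $x$ names a doctor $x_D$ and a hospital $x_H$, and the same pair may have several contracts.
For $Y\subseteq X$, let $Y_d$ and $Y_h$ be the contracts in $Y$ that name $d$ and $h$, respectively.
For a real function or vector $z$ on $X$, we write $z(Y)=\sum_{x\in Y}z_x$.
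The indicator of $Y$ is $\one_Y$.

A set $X'\subseteq X$ is a \emph{matching} if $|X'_d|\le 1$ for all $d$.
We then identify $X'_d$ with its only element, or with the null contract $\emptyset$.
Doctor $d$ has a strict preference $\succ_d$ over $X_d\cup\{\emptyset\}$.
We assume $x\succ_d\emptyset$ for all $x\in X_d$, as unacceptable contracts can be deleted.

Hospital $h$ has a utility $f_h\colon 2^{X_h}\to\mathbb{R}$, which is \emph{additive} if $f_h(Y)=\sum_{x\in Y}f_h(x)$.
It also has a finite set $J_h$ of constraints, and $J$ is the disjoint union of these sets.
A constraint $j\in J_h$ consists of a \emph{cap} $B_j>0$ and a \emph{cost function} $w_j\colon X\to\mathbb{R}_+$ that vanishes outside $X_h$ and is not identically zero.
Two kinds of constraints are of main interest.
\begin{itemize}
\item The \emph{budget} of $h$ charges each $x\in X_h$ its wage $x_W>0$. We write $w_h$ and $B_h$ for its cost function and cap, and $\lowerW_h$ and $\upperW_h$ for the least and greatest wage in $X_h$.
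\item A \emph{quota on} $A\subseteq X_h$ has cost function $\one_A$ and an integer cap.
\end{itemize}
In a \emph{budget--quota market}, each hospital has an additive utility and two constraints: a budget, and a quota on $X_h$ with cap $q_h$.
The additive markets of~\cite{KI17} are the case $q_h=|D|$.

Given caps $B'=(B'_j)_{j\in J}$, a set $Y$ is \emph{$B'$-feasible} if $w_j(Y)\le B'_j$ for all $j$.
A contract $x$ is \emph{available} at a matching $X'$ if $x\in X'$ or $x\succ_{x_D}X'_{x_D}$.

\begin{definition}[$B'$-stability]
A matching $Y\subseteq X_h$ \emph{blocks} a matching $X'$ if $Y$ is $B'$-feasible, all its contracts are available at $X'$, and $f_h(Y)>f_h(X'_h)$.
A matching is \emph{$B'$-stable} if it is $B'$-feasible and is not blocked at any hospital.
\end{definition}

When each hospital has one budget and otherwise only quotas, we write \emph{$B'_H$-stable} to mean that the budgets are changed to $B'_H=(B'_h)_{h\in H}$ and \emph{all quotas are unchanged}.
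Without quotas, this is the notion of~\cite{KI17}.
Note that a blocking set may spend the whole raised budget.

A family of sets is \emph{laminar} if any two of its members are nested or disjoint.

\begin{definition}[Laminar market]\label{def:laminar}
A market is \emph{laminar} if each hospital $h$ comes with a laminar family $\cL_h$ of subsets of $X_h$, containing all singletons, and with representations
\[
 f_h(Y)=\sum_{A\in\cL_h}\varphi_A(|Y\cap A|),
 \qquad
 w_j=\sum_{A\in\cL_h}\delta_{j,A}\one_A\quad(j\in J_h),
\]
where each $\varphi_A\colon\{0,\dots,|A|\}\to\mathbb{R}$ is concave and each $\delta_{j,A}\ge 0$.
The \emph{width} of constraint $j$ is $\Delta_j=\sum_{A\in\cL_h}\delta_{j,A}$.
\end{definition}

Additive utilities are represented by the singletons.
We will use two classical results.
The first is Kakutani's theorem~\cite{Kakutani41}: a correspondence from a nonempty compact convex subset of $\mathbb{R}^n$ to itself has a fixed point if its graph is closed and its values are nonempty and convex.
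The second is that the incidence matrix of a union of two laminar families is totally unimodular (Edmonds; see~\cite[Chapter~41]{Schrijver03} and~\cite{BCKM13}).
Consequently, a polytope defined by integer lower and upper bounds on $y(A)$, for the sets $A$ of two laminar families, has integral vertices.

\section{Impossibility and Intractability}\label{sec:impossibility}
We first recall the lower bound of Kawase and Iwasaki~\cite[Theorem~1]{KI17}.
For all $0<\alpha<\beta<1$, they construct an additive market without quotas in which $\upperW_h\le\beta B_h$ for all $h$, and which has no $B'_H$-stable matching if $B_h\le B'_h\le(1+\alpha)B_h$ for all $h$.
Taking $\alpha=\gamma\beta$ shows that an excess of $\gamma\upperW_h$ is insufficient for every $0<\gamma<1$.

A quota adds a difficulty of its own.
When expensive doctors arrive, a hospital may have to fill its other positions with cheap doctors whom it would otherwise reject.

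\begin{example}\label{ex:gate}
Let $N$ be a positive integer.
Hospital $h$ has budget $12N$, quota $6N$, an additive utility, and the following contracts, all with different doctors.
\begin{center}\upshape
\begin{tabular}{l|c|c|c}
 kind & number & wage & utility\\\hline
 senior & $N$ or $2N$ & $5$ & $36$\\
 regular & $6N$ & $2$ & $7$\\
 first junior & $N$ & $1$ & $6$\\
 second junior & $0$ or $N$ & $1$ & $5$\\
 reserve & $1$ & $1$ & $4$
\end{tabular}
\end{center}
\end{example}

\begin{lemma}\label{lem:gate}
In Example~\ref{ex:gate}, let $12N\le B'_h\le 13N$, and let $Z\subseteq X_h$ contain all non-senior contracts.
Let $Y$ maximize $f_h$ among the subsets of $Z$ with $|Y|\le 6N$ and $w_h(Y)\le B'_h$.
\begin{enumerate}
\item[(a)] If $Z$ contains no senior, then $Y$ contains no junior.
\item[(b)] If $Z$ contains at least $N$ seniors, then $Y$ contains all juniors.
\item[(c)] If $Y$ contains a second junior, then it contains all first juniors.
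\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the $6N$ regulars are affordable and are strictly the best contracts in $Z$, so $Y$ consists of them.
Part (c) holds because replacing a second junior by a first junior raises the utility at the same wage.

For (b), we first show that $Y$ contains every senior in $Z$.
If one is missing, add it and remove five non-senior contracts, or all of them if there are fewer than five.
In the first case neither the wage bill nor the size grows.
In the second case the new set consists of at most $2N$ seniors and costs at most $10N$.
In both cases the utility rises by at least $36-5\cdot 7>0$, a contradiction.
Hence $Y$ has $i$ seniors, where $N\le i\le 2N$.

Suppose that a junior $x$ is missing from $Y$.
Then so is the reserve, since otherwise $x$ could replace it.
Thus $Y$ has $s\le 2N-1$ contracts of wage $1$.
If $Y$ had no regular, then $|Y|\le 4N-1$ and $w_h(Y)\le 12N-1$, and $x$ could be added.
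So $Y$ has a regular.
If $|Y|<6N$, replacing this regular by $x$ and the reserve would keep the wage bill and gain at least $5+4-7>0$.
Therefore $|Y|=6N$, and
\[
 w_h(Y)=5i+2(6N-i-s)+s=12N+3i-s>13N,
\]
a contradiction.
\end{proof}

A \emph{choice function} for a hospital in a budget--quota market assigns to each $Z\subseteq X_h$ a subset $\Ch_h(Z)\subseteq Z$ of size at most $q_h$.
It is \emph{substitutable} (SUB) if $Z\subseteq Z'$ implies $Z\setminus\Ch_h(Z)\subseteq Z'\setminus\Ch_h(Z')$.
Following~\cite{KI17}, it is \emph{compatible} (COM) if $f_h(\Ch_h(Z))\ge f_h(Y)$ for every matching $Y\subseteq Z$ with $|Y|\le q_h$ and $w_h(Y)\le\max\{B_h,w_h(\Ch_h(Z))\}$.

\begin{theorem}\label{thm:nochoice}
For every $N$, the hospital in Example~\ref{ex:gate} has $\upperW_h=5$, and each of its choice functions that is SUB and COM satisfies $w_h(\Ch_h(Z))>B_h+N$ for some $Z\subseteq X_h$.
\end{theorem}
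\begin{proof}
Otherwise, by COM, Lemma~\ref{lem:gate} applies to $Y=\Ch_h(Z)$ with $B'_h=\max\{B_h,w_h(Y)\}$ whenever $Z$ contains all non-senior contracts.
The juniors are then rejected from the set of non-senior contracts and chosen from $X_h$.
This violates SUB.
\end{proof}

The same hospital can act as a logical gate, so the difficulty is not specific to the generalized DA.

\begin{theorem}\label{thm:ppad}
Fix an integer $\kappa\ge 1$.
Given a budget--quota market, it is PPAD-hard to find budgets $B'_H$ with $B_h\le B'_h\le B_h+\kappa\upperW_h$ for all $h$ together with a $B'_H$-stable matching.
This holds even if all wages lie in $\{1,2,5\}$ and each doctor has at most two contracts.
\end{theorem}

Finally, if a hospital has several quotas, then no bound that depends only on its wage range can hold.

\begin{theorem}\label{thm:lower}
For all integers $k\ge 1$ and $W\ge 2$, there is a market with additive utilities and the following properties.
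One hospital $h$ has integer wages with $\lowerW_h=1$ and $\upperW_h=W$, budget $B_h=W+k+1$, and quotas on $k$ disjoint sets.
Every other hospital has one budget and one quota.
No $B'_H$-stable matching exists if $B'_H\ge B_H$ and $B'_h<B_h+k(W-1)$.
\end{theorem}

Theorems~\ref{thm:ppad} and~\ref{thm:lower} are proved in the appendices.

\section{A Sufficient Condition: Price Support}\label{sec:price}
In view of Theorem~\ref{thm:nochoice}, we need a certificate of stability that does not refer to choice functions.
We use a Lagrangian one, in the spirit of the prices for knapsack constraints in~\cite{NNT21}.
Each constraint $j$ gets a price $\lambda_j$.
Each contract $x$ gets a toll $t_x$, which keeps hospitals from demanding a doctor who is already as well off as under $x$.
The total price of $x$ is
\begin{equation}\label{eq:price}
 p_x=t_x+\sum_{j\in J}\lambda_jw_j(x).
\end{equation}
These prices serve only the analysis and are never paid.

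\begin{definition}[Price support]
A matching $X'$ is \emph{price-supported} if there are $\lambda\in\mathbb{R}_+^J$ and $t\in\mathbb{R}_+^X$ such that
\begin{enumerate}
\item[(P1)] for each $h$, the set $X'_h$ maximizes $f_h(Y)-p(Y)$ over all $Y\subseteq X_h$;
\item[(P2)] $t_x=0$ whenever $x\succ_{x_D}X'_{x_D}$;
\item[(P3)] $\lambda_j=0$ whenever $w_j(X')<B_j$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:support}
A price-supported matching $X'$ is $B'$-stable for $B'_j=\max\{B_j,w_j(X')\}$.
\end{theorem}
\begin{proof}
The matching is $B'$-feasible by definition.
Let $Y\subseteq X_h$ be a $B'$-feasible set of available contracts.
By (P2), the tolls vanish on $Y\setminus X'$, so $t(Y)\le t(X'_h)$.
If $j\in J_h$ and $\lambda_j>0$, then (P3) gives $w_j(Y)\le B'_j=w_j(X'_h)$.
Hence $p(Y)\le p(X'_h)$, and (P1) yields $f_h(Y)\le f_h(X'_h)$.
So $Y$ does not block $X'$.
\end{proof}

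Price support bounds $w_j(X')$ from below when $\lambda_j>0$.
Our task is to secure a close upper bound at the same time.

\section{Near-Feasible Stable Matchings}\label{sec:existence}
In Sections~\ref{sec:rounding} and~\ref{sec:fixed} we fix a laminar market.
Extend each $\varphi_A$ to $[0,|A|]$ by linear interpolation between consecutive integers, and put
\[
 F(z)=\sum_{h\in H}\sum_{A\in\cL_h}\varphi_A(z(A))\qquad(z\in[0,1]^X).
\]
This function is concave and piecewise linear, and $F(\one_Y)=\sum_hf_h(Y_h)$.

\subsection{Roundings and Nominal Costs}\label{sec:rounding}
For a contract $x$ of doctor $d$, let $S_x=\{y\in X_d\mid y\succeq_d x\}$.
The families $\cS=\{S_x\mid x\in X\}$ and $\cL=\bigcup_h\cL_h$ are both laminar.
We call $Y\subseteq X$ a \emph{rounding} of $z\in[0,1]^X$ if
\[
 \lfloor z(A)\rfloor\le|Y\cap A|\le\lceil z(A)\rceil\qquad\text{for all }A\in\cL\cup\cS .
\]

\begin{lemma}\label{lem:round}
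Let $p\in\mathbb{R}^X$, and let $z$ maximize $G(y)=F(y)-p\cdot y$ over $[0,1]^X$.
Then $z$ has a rounding $X'$ such that, for each $h$, the set $X'_h$ maximizes $f_h(Y)-p(Y)$ over all $Y\subseteq X_h$.
\end{lemma}
\begin{proof}
Let $P$ be the set of $y\in\mathbb{R}^X$ with $\lfloor z(A)\rfloor\le y(A)\le\lceil z(A)\rceil$ for all $A\in\cL\cup\cS$.
Since $\cL$ contains the singletons, $P\subseteq[0,1]^X$.
The vertices of $P$ are integral, so they are indicators of roundings of $z$.
On $P$, each $y(A)$ with $A\in\cL$ stays within one linear piece of $\varphi_A$, so $G$ is affine on $P$.
As $z\in P$, some vertex $\one_{X'}$ has $G(\one_{X'})\ge G(z)$.
Thus $X'$ maximizes $\sum_h(f_h(Y_h)-p(Y_h))$ over all $Y\subseteq X$.
The sets $X_h$ are disjoint, so it maximizes each term.
\end{proof}

For $j\in J_h$, define
\[
 \ell_j(z)=\sum_{A\in\cL_h}\delta_{j,A}\lfloor z(A)\rfloor,\qquad
 u_j(z)=\sum_{A\in\cL_h}\delta_{j,A}\lceil z(A)\rceil,\qquad
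 I_j(z)=[\,u_j(z)-\Delta_j,\ \ell_j(z)\,].
\]
We call the elements of $I_j(z)$ the \emph{nominal costs} of $z$.

\begin{example}
Let a hospital have contracts $x_1,x_2,x_3$ with wages $9,6,4$.
Then $w_h=3\cdot\one_{\{x_1\}}+2\cdot\one_{\{x_1,x_2\}}+4\cdot\one_{\{x_1,x_2,x_3\}}$, which has width $9$.
Let $z$ equal $1/2$ on each contract, so that the fractional wage bill is $9.5$.
The three sets have mass $1/2$, $1$, and $3/2$.
Hence $\ell_h(z)=6$, $u_h(z)=13$, and $I_h(z)=[4,6]$.
A rounding contains exactly one of $x_1$ and $x_2$, so it costs $6$, $9$, $10$, or $13$.
All four values lie in $[c,c+9]$ for every $c\in[4,6]$.
\end{example}

The functions $\ell_j$ and $u_j$ are discontinuous.
The next lemma shows that the interval $I_j$ is nevertheless regular enough for a fixed point argument.

\begin{lemma}\label{lem:nominal}
Let $j\in J$.
\begin{enumerate}
\item[(a)] For every $z\in[0,1]^X$, the interval $I_j(z)$ is nonempty and lies in $[-\Delta_j,\,w_j\cdot z]$.
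\item[(b)] The set $\{(z,c)\mid z\in[0,1]^X,\ c\in I_j(z)\}$ is closed.
\item[(c)] If $c\in I_j(z)$ and $Y$ is a rounding of $z$, then $c\le w_j(Y)\le c+\Delta_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\lceil s\rceil-\lfloor s\rfloor\le 1$ and $\delta_{j,A}\ge0$, we have $u_j(z)-\ell_j(z)\le\Delta_j$.
Also, $u_j(z)\ge 0$ and $\ell_j(z)\le\sum_A\delta_{j,A}z(A)=w_j\cdot z$.
This proves (a).
The floor function is upper semicontinuous and the ceiling function is lower semicontinuous.
Hence $\ell_j$ is upper semicontinuous and $u_j$ is lower semicontinuous, so each of the conditions $c\le\ell_j(z)$ and $u_j(z)\le c+\Delta_j$ defines a closed set.
This proves (b).
Finally, $w_j(Y)=\sum_A\delta_{j,A}|Y\cap A|$ gives
\[
 c\le\ell_j(z)\le w_j(Y)\le u_j(z)\le c+\Delta_j. \qedhere
\]
\end{proof}

\subsection{The Existence Theorem}\label{sec:fixed}
We now let the price of each constraint respond to its nominal cost.

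\begin{lemma}\label{lem:fixed}
For any positive numbers $(b_j)_{j\in J}$, there are $z\in[0,1]^X$, $c\in\mathbb{R}^J$, $\lambda\in\mathbb{R}_+^J$, and $t\in\mathbb{R}_+^X$ such that, with $p$ given by~\eqref{eq:price},
\begin{enumerate}
\item[(E1)] $z$ maximizes $F(y)-p\cdot y$ over $[0,1]^X$;
\item[(E2)] for each $x$, we have $z(S_x)\le 1$, with equality if $t_x>0$;
\item[(E3)] for each $j$, we have $c_j\in I_j(z)$ and $c_j\le b_j$, with $c_j=b_j$ if $\lambda_j>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $K>0$ such that $|F(y)-F(y')|\le K\|y-y'\|_1$ on $[0,1]^X$.
Choose $M>K$ so large that $Mw_j(x)>K$ whenever $w_j(x)>0$.
Consider the box
\[
 \Omega=[0,1]^X\times\prod_{j\in J}[-\Delta_j,\,w_j(X)]\times[0,M]^J\times[0,M]^X .
\]
To $(z,c,\lambda,t)\in\Omega$ we assign the set of all $(z',c',\lambda',t')$ such that
\begin{itemize}
\item $z'$ maximizes $F(y)-p\cdot y$ over $y\in[0,1]^X$, where $p$ is computed from $\lambda$ and $t$;
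\item $c'_j\in I_j(z)$ for each $j$;
\item $\lambda'_j$ maximizes $s\cdot(c_j-b_j)$ over $s\in[0,M]$ for each $j$;
\item $t'_x$ maximizes $s\cdot(z(S_x)-1)$ over $s\in[0,M]$ for each $x$.
\end{itemize}
In the first, third, and fourth items, the objective is jointly continuous and is concave in the variable being chosen, and the domain is fixed, compact, and convex.
These items therefore have nonempty convex values and closed graphs.
By Lemma~\ref{lem:nominal}(a) and (b), the same holds for the second item, and its values lie in the required interval.
Kakutani's theorem gives a fixed point $(z,c,\lambda,t)$.
It satisfies (E1), and moreover
\begin{equation}\label{eq:zero}
 p_x>K\quad\Longrightarrow\quad z_x=0,
\end{equation}
because setting $z_x$ to zero raises the objective by at least $(p_x-K)z_x$.

For (E2), suppose that $z(S_x)>1$ for some contract $x$ of a doctor $d$, and take her most preferred such contract.
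The set $S_x\setminus\{x\}$ is empty or equals $S_y$ for some $y\succ_d x$, so it has mass at most $1$.
Thus $z_x>0$.
But the fourth item gives $t_x=M>K$, which contradicts~\eqref{eq:zero}.
Hence $z(S_x)\le 1$ for all $x$.
If $z(S_x)<1$, the fourth item gives $t_x=0$.

For (E3), the second item gives $c_j\in I_j(z)$.
Suppose that $c_j>b_j$.
Then $\lambda_j=M$, so by~\eqref{eq:zero} we have $z_x=0$ whenever $w_j(x)>0$.
Lemma~\ref{lem:nominal}(a) now gives $c_j\le w_j\cdot z=0<b_j$, a contradiction.
Hence $c_j\le b_j$.
If $c_j<b_j$, the third item gives $\lambda_j=0$.
\end{proof}

The three lemmas combine to give our general result.

\begin{theorem}\label{thm:main}
Every laminar market has a price-supported matching $X'$ with $w_j(X')<B_j+\Delta_j$ for all $j\in J$.
This matching is $B'$-stable for the caps $B'_j=\max\{B_j,w_j(X')\}$, which satisfy
\[
 B_j\le B'_j<B_j+\Delta_j .
\]
In particular, $B'_j=B_j$ for every quota $j$ of width one.
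\end{theorem}
\begin{proof}
Each $w_j$ takes finitely many values on the subsets of $X$.
So we can choose $b_j\in(0,B_j)$ such that none of these values lies in $[b_j,B_j)$.
Take $z,c,\lambda,t$ from Lemma~\ref{lem:fixed}, and let $X'$ be the rounding of $z$ given by Lemma~\ref{lem:round}.
Then (P1) holds.

If $x$ is the least preferred contract of doctor $d$, then $S_x=X_d$.
By (E2), $|X'_d|\le\lceil z(S_x)\rceil\le 1$, so $X'$ is a matching.
If $x$ is any contract with $t_x>0$, then $z(S_x)=1$ and hence $|X'\cap S_x|=1$.
This says that $X'_{x_D}\succeq_{x_D}x$, which proves (P2).

By Lemma~\ref{lem:nominal}(c) and (E3),
\[
 w_j(X')\le c_j+\Delta_j\le b_j+\Delta_j<B_j+\Delta_j .
\]
If $\lambda_j>0$, the same two statements give $w_j(X')\ge c_j=b_j$, and so $w_j(X')\ge B_j$ by the choice of $b_j$.
This proves (P3).
Stability follows from Theorem~\ref{thm:support}, and $B'_j<B_j+\Delta_j$ holds because $\Delta_j>0$.
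For a quota of width one, $w_j(X')<B_j+1$ is an inequality between integers, so $w_j(X')\le B_j$.
\end{proof}

\subsection{Two Special Cases}\label{sec:special}
To apply Theorem~\ref{thm:main}, we choose laminar families that make the widths small.
Adding singletons to a laminar family keeps it laminar, and we do so tacitly.
The first case is the one left open in~\cite{KI17}.

\begin{theorem}\label{thm:quota}
Every budget--quota market has a $B'_H$-stable matching, with all quotas unchanged, for some $B'_H$ such that
\[
 B_h\le B'_h<B_h+\upperW_h\qquad\text{for all }h\in H .
\]
More generally, suppose that each $f_h(Y)$ is an additive function plus a concave function of $|Y|$, and that each $X_h$ can be listed so that all $w_j$ with $j\in J_h$ are nonincreasing.
Then there is a $B'$-stable matching with $B_j\le B'_j<B_j+\max_xw_j(x)$ for all $j$, and with all quotas unchanged.
\end{theorem}
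\begin{proof}
Let $x_1,\dots,x_n$ be such a list of $X_h$, and let $\cL_h$ consist of the sets $A_i=\{x_1,\dots,x_i\}$.
Since $A_n=X_h$, the utility has the form required in Definition~\ref{def:laminar}.
With the convention $w_j(x_{n+1})=0$,
\[
 w_j=\sum_{i=1}^n\bigl(w_j(x_i)-w_j(x_{i+1})\bigr)\one_{A_i}.
\]
The coefficients are nonnegative and sum to $w_j(x_1)=\max_xw_j(x)$, which equals one for a quota.
Theorem~\ref{thm:main} proves the general statement.
In a budget--quota market, listing the contracts by nonincreasing wage meets its hypothesis, because the cost function of the quota is constant on $X_h$.
\end{proof}

By the lower bound recalled in Section~\ref{sec:impossibility}, the coefficient of $\upperW_h$ is optimal.
The bound in the general statement does not depend on the number of constraints.
It covers, for instance, separate budgets for several years, as long as the salaries are ordered in the same way in every year.

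Second, we consider several quotas, such as limits on specialties, on departments, and on the whole hospital.
Let $\cQ_h$ be a laminar family of subsets of $X_h$.
Two contracts of $h$ have the same \emph{type} if they belong to the same members of $\cQ_h$.
Let $\mathcal{T}_h$ be the resulting partition of $X_h$, and let $\upperW_T$ be the greatest wage in $T\in\mathcal{T}_h$.

\begin{theorem}\label{thm:types}
Suppose that the constraints of each hospital $h$ are one budget and quotas on members of a laminar family $\cQ_h$.
Suppose also that $f_h(Y)$ is an additive function plus a sum of concave functions of the numbers $|Y\cap A|$, $A\in\cQ_h$.
Then there is a matching $X'$ that is $B'_H$-stable, with all quotas unchanged, where
\[
 B'_h=\max\{B_h,w_h(X')\}<B_h+\lowerW_h+\sum_{T\in\mathcal{T}_h}(\upperW_T-\lowerW_h)\qquad\text{for all }h\in H .
\]
\end{theorem}
\begin{proof}
For a type $T$, let $s_{T,1}<s_{T,2}<\cdots$ be the distinct wages in $T$ that exceed $s_{T,0}=\lowerW_h$.
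For $i\ge 1$, put $A_{T,i}=\{x\in T\mid x_W\ge s_{T,i}\}$.
Let $\cL_h$ consist of $X_h$, the members of $\cQ_h$, and the sets $A_{T,i}$.
The sets $A_{T,i}$ form a chain inside $T$, and each member of $\cQ_h$ either contains $T$ or is disjoint from it.
Hence $\cL_h$ is laminar.
Each quota is represented by its own set, with width one, and
\[
 w_h=\lowerW_h\one_{X_h}+\sum_{T\in\mathcal{T}_h}\sum_{i\ge1}(s_{T,i}-s_{T,i-1})\one_{A_{T,i}}
\]
has width $\lowerW_h+\sum_T(\upperW_T-\lowerW_h)$.
Theorem~\ref{thm:main} completes the proof.
\end{proof}

The markets of Theorem~\ref{thm:lower}, constructed in Appendix~\ref{app:lower}, attain this bound.
There, hospital $h$ has $k$ types with greatest wage $W$ and one type with greatest wage $1=\lowerW_h$.
Theorem~\ref{thm:types} gives an integer excess below $1+k(W-1)$, and Theorem~\ref{thm:lower} excludes every excess below $k(W-1)$.
So the excess guaranteed at $h$ is exactly the least one possible.

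\subsection{An Algorithm for a Fixed Number of Constraints}
The markets behind Theorem~\ref{thm:ppad} have many hospitals.
When $r=|J|$ is fixed, we can search for the prices directly.
Consider a laminar market with additive utilities in which the utilities, costs, and caps are integers and the widths are given rational numbers.
Write $w(x)=(w_j(x))_{j\in J}$, and let $C$ be the largest cost of a contract.
Number the contracts $x_1,x_2,\dots$, and perturb the utilities as follows:
\[
 a=r!\,C^r,\qquad \varepsilon=\frac1{a+2},\qquad v(x_i)=f_h(x_i)+\varepsilon^i\quad(x_i\in X_h).
\]

\begin{algorithm}[ht]
\caption{Price enumeration}\label{alg:enum}
\ForEach{$\lambda\in\mathbb{R}_+^J$ that is the unique solution of some $r$ of the equations $\lambda_j=0$ $(j\in J)$ and $\lambda\cdot w(x)=v(x)$ $(x\in X)$}{
  $U\leftarrow\{x\mid v(x)>\lambda\cdot w(x)\}$, \ $E\leftarrow\{x\mid v(x)=\lambda\cdot w(x)\}$\;
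  \ForEach{$E'\subseteq E$}{
    let $X'$ give each doctor her best contract in $U\cup E'$, if she has one\;
    \If{$w_j(X')<B_j+\Delta_j$ for all $j$, and $w_j(X')\ge B_j$ whenever $\lambda_j>0$}{\Return $X'$\;}
  }
}
\end{algorithm}

\begin{lemma}\label{lem:ties}
For every $\lambda$, at most $r$ contracts satisfy $v(x)=\lambda\cdot w(x)$.
\end{lemma}
\begin{proof}
Suppose that $r+1$ contracts $x_i$ do.
Their cost vectors are linearly dependent.
By Cramer's rule, $\sum_i\alpha_iw(x_i)=0$ for integers $\alpha_i$, not all zero, with $|\alpha_i|\le a$.
Then $\sum_i\alpha_iv(x_i)=0$, so $\sum_i\alpha_i\varepsilon^i$ is an integer.
But $a\sum_{i\ge1}\varepsilon^i=a/(a+1)<1$.
Hence this sum has absolute value less than one, and its first nonzero term outweighs all later terms together, so it is not zero.
This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:alg}
For additive utilities, data as above, and fixed $|J|$, Algorithm~\ref{alg:enum} finds in polynomial time a matching $X'$ that is $B'$-stable for $B'_j=\max\{B_j,w_j(X')\}<B_j+\Delta_j$.
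In particular, it achieves~\eqref{eq:goal} with unchanged quotas in budget--quota markets with integer data and a fixed number of hospitals.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:ties}, at most $2^r(|X|+r)^r$ matchings are tested, and all numbers involved have polynomial length.

Suppose that $X'$ is returned at $\lambda$.
Put $t_x=v(x)-\lambda\cdot w(x)$ for $x\in U\setminus X'$, and $t_x=0$ otherwise.
Then $v(x)-p_x$ is nonnegative on $X'$ and nonpositive elsewhere, which is (P1) for the utilities $v$.
No doctor prefers a contract in $U$ to her assignment, which gives (P2).
The final test gives (P3).
By Theorem~\ref{thm:support}, $X'$ is $B'$-stable for $v$.
A set that blocked $X'$ for the original utilities would gain at least $1$, and it would still gain for $v$ because $\sum_i\varepsilon^i<1$.
So $X'$ is $B'$-stable in the original market.

It remains to show that some matching is returned.
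Let $X^*$ be the matching of Theorem~\ref{thm:main} for the utilities $v$, and let $R$ be the set of contracts $x$ with $x\succ_{x_D}X^*_{x_D}$.
Consider the polyhedron of all $\lambda\ge 0$ such that
\[
 \lambda\cdot w(x)\le v(x)\ \ (x\in X^*),\qquad
 \lambda\cdot w(x)\ge v(x)\ \ (x\in R),\qquad
 \lambda_j=0\ \ (w_j(X^*)<B_j).
\]
By (P1)--(P3), it contains the prices that support $X^*$.
As it lies in $\mathbb{R}_+^J$, it has a vertex, and this vertex is among the vectors enumerated.
For this vertex and $E'=E\cap X^*$, the set $U\cup E'$ contains $X^*$ and is disjoint from $R$.
The resulting matching is therefore $X^*$, and it passes the test.

For budget--quota markets, $|J|=2|H|$, and we use the widths from the proof of Theorem~\ref{thm:quota}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For additive utilities, adding one hard maximum quota per hospital does not increase the worst-case budget excess needed for coalitional stability: less than one largest wage still suffices.
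The cost of the quota is computational, as the problem becomes PPAD-hard.
Quotas on several groups of contracts do increase the excess, linearly in the number of types.

Three questions remain.
We have shown PPAD-hardness but have not proved membership in PPAD.
We have not studied what strategy-proof mechanisms can achieve with quotas.
Finally, cost functions that order the contracts in unrelated ways can have large width, and then the sparsity bound of~\cite{NNT21} may be better than ours.
It would be interesting to know whether nominal costs can sharpen that bound as well.

\begin{thebibliography}{99}\small
\bibitem{AF03} R.~Aharoni and T.~Fleiner. On a lemma of Scarf. \emph{Journal of Combinatorial Theory, Series B}, 87:72--80, 2003.
\bibitem{Bilo22} V.~Bil\`o, I.~Caragiannis, M.~Flammini, A.~Igarashi, G.~Monaco, D.~Peters, C.~Vinci, and W.~S. Zwicker. Almost envy-free allocations with connected bundles. \emph{Games and Economic Behavior}, 131:197--221, 2022.
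\bibitem{BCKM13} E.~Budish, Y.-K. Che, F.~Kojima, and P.~Milgrom. Designing random allocation mechanisms: Theory and applications. \emph{American Economic Review}, 103:585--623, 2013.
\bibitem{CMV25} J.~Cembrano, A.~Moraga, and V.~Verdugo. Near-feasible fair allocations in two-sided markets. arXiv:2506.01178, 2025.
\bibitem{Csaji25} G.~Cs\'aji. Near-feasible solutions to complex stable matching problems. arXiv:2502.02503, 2025.
\bibitem{Csaji26} G.~Cs\'aji. Finding integral stable matchings is PPAD-complete: Unimodular hypergraphs, network $b$-matchings, and kernels in perfect graphs. arXiv:2611.28976, 2026.
\bibitem{DGI06} B.~C. Dean, M.~X. Goemans, and N.~Immorlica. The unsplittable stable marriage problem. In \emph{Proceedings of IFIP TCS}, 2006.
\bibitem{DFHM22} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In \emph{Proceedings of FOCS}, 2022. Full version: arXiv:2209.15149.
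\bibitem{HM05} J.~W. Hatfield and P.~R. Milgrom. Matching with contracts. \emph{American Economic Review}, 95:913--935, 2005.
\bibitem{Huang10} C.-C. Huang. Classified stable matching. In \emph{Proceedings of SODA}, 2010.
\bibitem{Kakutani41} S.~Kakutani. A generalization of Brouwer's fixed point theorem. \emph{Duke Mathematical Journal}, 8:457--459, 1941.
\bibitem{KI17} Y.~Kawase and A.~Iwasaki. Near-feasible stable matchings with budget constraints. arXiv:1705.07643. Conference version in \emph{Proceedings of IJCAI}, pages 242--248, 2017.
\bibitem{KI18} Y.~Kawase and A.~Iwasaki. Approximately stable matchings with budget constraints. In \emph{Proceedings of AAAI}, 2018. arXiv:1711.07359.
\bibitem{KI20} Y.~Kawase and A.~Iwasaki. Approximately stable matchings with general constraints. In \emph{Proceedings of AAMAS}, 2020. arXiv:1907.04163.
\bibitem{Manlove13} D.~F. Manlove. \emph{Algorithmics of Matching under Preferences}. World Scientific, 2013.
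\bibitem{MR86} S.~J. Mongell and A.~E. Roth. A note on job matching with budget constraints. \emph{Economics Letters}, 21:135--138, 1986.
\bibitem{NNT21} H.~Nguyen, T.~Nguyen, and A.~Teytelboym. Stability in matching markets with complex constraints. \emph{Management Science}, 67:7438--7454, 2021.
\bibitem{NV18} T.~Nguyen and R.~Vohra. Near-feasible stable matchings with couples. \emph{American Economic Review}, 108:3154--3169, 2018.
\bibitem{RS90} A.~E. Roth and M.~A.~O. Sotomayor. \emph{Two-Sided Matching}. Cambridge University Press, 1990.
\bibitem{Schrijver03} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{ST93} D.~B. Shmoys and \'E.~Tardos. An approximation algorithm for the generalized assignment problem. \emph{Mathematical Programming}, 62:461--474, 1993.
\bibitem{WXB26} Z.~Wu, G.~Xu, and P.~Bir\'o. Capacity modification for matching with couples: An integer programming and computational study. arXiv:2610.32793, 2026.
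\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:ppad}}\label{app:ppad}
We reduce from \textsc{Pure-Circuit}~\cite{DFHM22}.
An instance consists of nodes and gates, where the nodes of a gate are distinct and each node is the output of exactly one gate.
The task is to give each node a value in $\{0,1,\bot\}$ so that the following conditions hold.
\begin{itemize}
\item A NOT gate has one input and a NOR gate has two, and each has one output. If all inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
This problem is PPAD-complete even if each node is the input of exactly one gate~\cite[Corollary~2.3]{DFHM22}.
As in~\cite{Csaji26}, we represent a node by doctors whose first choice is the gate that writes it and whose second choice is the gate that reads it.

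\begin{proof}
Replace each PURIFY gate by a NOT gate followed, through a new node, by a SPLIT gate.
A SPLIT gate is defined like PURIFY, except that an input in $\{0,1\}$ forces both outputs to its negation.
A solution of the new circuit restricts to a solution of the old one.

Let $N=5\kappa$.
For each gate, create a hospital as in Example~\ref{ex:gate}, with $N$ seniors per input and $N$ juniors per output.
Second juniors occur only for the second output of a SPLIT gate.
Each regular or reserve contract belongs to a doctor who has no other contract.
For each node, create $N$ doctors.
Each of them has a junior contract, her \emph{home}, at the gate that outputs the node, and a senior contract at the gate that reads it.
She prefers her home.
The market has linear size, and $\upperW_h=5$ for all $h$.

Let $X'$ be $B'_H$-stable, where $12N=B_h\le B'_h\le B_h+\kappa\upperW_h=13N$ for all $h$.
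Such a solution exists by Theorem~\ref{thm:quota}.
Give a node the value $0$ if all its doctors are at home, $1$ if none is, and $\bot$ otherwise.

Fix a gate with hospital $h$, and let $Z$ be the set of available contracts of $h$.
Every non-senior contract is a first choice, so it lies in $Z$.
A senior contract lies in $Z$ exactly when its doctor is not at home.
The contracts of $h$ have different doctors, so stability means that $Y=X'_h$ satisfies the hypothesis of Lemma~\ref{lem:gate}.

If all inputs are $0$, then $Z$ has no senior, and by part (a) all outputs are $1$.
If some input is $1$, then $Z$ has at least $N$ seniors, and by part (b) all outputs are $0$.
At a SPLIT gate, part (c) shows that the second output is $1$ or the first output is $0$.
Thus every gate is satisfied.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
The hospitals are $h,g_1,\dots,g_k$, and the doctors are $a_1,\dots,a_k$, $e_0,\dots,e_k$, and $c_1,\dots,c_W$.
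Each doctor has one contract with $h$, as follows.
\begin{center}
\begin{tabular}{l|c|c|c|c}
 doctor & $a_i$ & $e_i$ $(i\ge1)$ & $c_i$ & $e_0$\\\hline
 wage & $1$ & $W$ & $1$ & $1$\\
 utility & $4W$ & $3W$ & $2$ & $1$
\end{tabular}
\end{center}
Hospital $h$ has budget $W+k+1$ and, for each $i=1,\dots,k$, a quota of one on the contracts of $a_i$ and $e_i$.
Hospital $g_i$ has budget one, quota one, and two contracts of wage one: with $e_{i-1}$, of utility $2$, and with $a_i$, of utility $1$.
Doctor $e_{i-1}$ prefers $h$ to $g_i$, and doctor $a_i$ prefers $g_i$ to $h$.

Let $X'$ be $B'_H$-stable with $B'_H\ge B_H$.
We show that $w_h(X')\ge B_h+k(W-1)$, which proves the theorem.
Two claims hold for $i=1,\dots,k$.

\medskip\noindent\textbf{Claim 1:} \emph{If $e_{i-1}$ is at $h$, then $a_i$ is at $g_i$.}
Otherwise $g_i$ is empty, and it blocks with $a_i$, whose first choice it is.

\medskip\noindent\textbf{Claim 2:} \emph{If $e_{i-1}$ is not at $h$, then $a_i$ is at $h$ and $e_i$ is not.}
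Doctor $e_{i-1}$ must be at $g_i$, since otherwise she is unmatched and blocks with $g_i$.
So $a_i$ is not at $g_i$.
Suppose that $a_i$ is unmatched.
If $e_i$ is at $h$, then $h$ can replace her by $a_i$.
If not, but $h$ employs a doctor outside $\{a_1,\dots,a_k\}$, it can replace that doctor by $a_i$.
Neither replacement raises the wage bill.
In the remaining case $h$ can add $a_i$ and pay at most $k$ in total.
Each of these moves respects the quotas and raises the utility, contradicting stability.
Hence $a_i$ is at $h$, and the quota excludes $e_i$.

\medskip
Suppose that $e_0$ is not at $h$.
By Claim~2 and induction, no $e_i$ is at $h$, so $w_h(X')\le W+k=B_h-1$.
Then $h$ can add $e_0$, whose first choice it is, a contradiction.
Therefore $e_0$ is at $h$.
Every $c_i$ is also at $h$, since otherwise $h$ could replace $e_0$ by her.

Now suppose that some $e_i$ is not at $h$, and take the least such $i$, so that $i\ge 1$.
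By Claim~1, $a_i$ is at $g_i$, and the $i$th quota of $h$ is unused.
Hospital $h$ is the first choice of $e_i$, and it can replace $c_1,\dots,c_W$ by $e_i$.
This keeps the wage bill and gains $3W-2W>0$, a contradiction.
Hence $h$ employs $e_0,\dots,e_k$ and $c_1,\dots,c_W$, and
\[
 w_h(X')\ge 1+kW+W=B_h+k(W-1). \qedhere
\]
\end{proof}

\end{document}
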